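# How Hard Is It for Message-Passing GNNs to Output the Same Weisfeiler-Lehman Colors Twice?

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized message-passing graph neural network (MPGNN) can simulate a step of the Weisfeiler-Lehman (WL) test in one layer, but the colors it outputs change with its seed. We ask what it costs to make those colors *reproducible*, that is, equal to a function of the input with high probability. For graphs with $n$ nodes, $m$ edges, and diameter $D$, and for $B$-bit messages, the required depth is $D+n/B$ up to logarithmic factors. This is a third regime, between the single layer of hashing and the $\Omega(D+m/B)$ layers of deterministic simulation. The lower bound holds for every rule for naming colors, even with exponentially many colors. In fact, if depth times bandwidth is $o(n)$ and the failure probability vanishes, then on some graph two independent runs disagree at almost every node. For the usual rule of sorting the WL-types, we determine the optimal depth on graphs of small diameter: it is $\Theta(n\log n/B)$, attained by a fully anonymous MPGNN. Finally, with a root and ports, a different rule achieves $O(n\log\log n/B)$ on such graphs, so sorting is not optimal.

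## 1 Introduction

The WL test is the standard measure of the expressive power of MPGNNs [1, 2]. Aamand et al. [3] showed that small networks with random weights can simulate it. Cui, Guo, Wei, and Su [4] then exposed a large gap in the cost of a single step. A deterministic network with $B$-bit messages needs depth $\Omega(D+m/B)$, whereas a randomized network with polynomially many colors needs one layer.

These two networks deliver different things. The deterministic one computes a coloring. The randomized one recovers a partition, with names that depend on the seed. Stored colors, or a readout fitted to them, lose their meaning when the seed is redrawn. Freezing the seed does not solve this problem, since a shallow network with a frozen seed fails on some inputs. We therefore ask whether randomness still helps when it must leave no trace in the output.

Table 1 summarizes the answer. Reproducible simulation needs depth $\Omega(D+n/B)$, however the colors are named (Theorem 3.1). With less communication, even partial agreement between two runs is impossible (Theorem 3.2). Randomness nevertheless saves a factor of about the average degree. An anonymous MPGNN can compute the sorted coloring with communication term $n\log n/B$, which is optimal for that coloring (Theorems 4.1 and 4.2). A rooted, port-aware MPGNN does better with another naming rule (Theorem 4.3).

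**Table 1.** Depth of one WL step. Assumptions on the parameters appear in the theorems. All lower bounds also hold with a root and ports.

| Guarantee | Lower bound | Upper bound |
|---|---|---|
| Correct partition, large color set | — | $1$, anonymous [3, 4] |
| Reproducible, any naming rule | $\Omega(D+\frac nB)$ (Thm. 3.1) | $O(\min\{D+\frac{n\log n}{B},\ D\log^2n+\frac{n\log\log n}{B}\})$, rooted (Thm. 4.3) |
| Sorted coloring | $\Omega(D+\frac{n\log n}B)$ (Thm. 4.1) | $O(D\log^2n+\frac{n\log n}B)$, anonymous (Thm. 4.2) |
| Deterministic | $\Omega(D+\frac mB)$ [4] | $O(D+\frac{m\log C}B)$, rooted [4] |

The closest earlier work is [4]. Its bounded-error depth lower bound is $\Omega(D+\min\{\log^*n,n/B\})$ and requires a color set of linear size. Our notion of reproducibility is the pseudodeterminism of Gat and Goldwasser [5], and its list version follows list replicability [6]. Building on Gavinsky [7], Göös et al. [8] and Watson [9] separated randomized from pseudodeterministic communication. Chen et al. [10] proved a linear one-way bound for Gap Hamming. These results concern promise problems with one-bit outputs. We share with [7–9] the idea of changing the input without the protocol noticing, but here the change must be a collision in a hash function that the input itself may select.

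## 2 Preliminaries and Problem Setup

We use the models of [4] and add one requirement on their output.

### 2.1 Notation

Graphs are simple and connected. Logarithms have base two, $[n]=\{1,\dots,n\}$, and $\Delta(P,Q)$ denotes total variation distance.

### 2.2 Message-Passing Graph Neural Networks

In each layer of an *anonymous* MPGNN, every node broadcasts one message and updates its state from the multiset of messages it receives. The depth is $d\ge1$. A message has $w$ coordinates of $p$ bits, so the bandwidth is $B=wp$. Local memory and computation are unrestricted. In a *rooted, port-aware* MPGNN, one node is marked, and nodes address their incident edges individually. In both models the parameters are generated from a finite, input-independent random seed, which all nodes therefore share.

### 2.3 Problem Setup: Reproducible Simulation

A pair $(G,\chi)$ with $\chi:V(G)\to[C]$ is a *valid instance* if $\chi$ induces the partition reached at some iteration of the WL test from the constant coloring. The *WL-type* of a node is its color together with the multiset of its neighbors' colors. An output coloring $V(G)\to[C]$ is *correct* if two nodes share a color exactly when they share a WL-type. An MPGNN *simulates* a WL step if, on each valid instance, its output is correct with probability at least $1-p_f$.

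**Definition 2.1.** An MPGNN is *$L$-reproducible* on a graph family if every valid instance from the family has a list of at most $L$ correct colorings that contains the output with probability at least $1-p_f$. It is *reproducible* if $L=1$.

The list may depend arbitrarily on the instance, including its root and ports if present.

Encode a WL-type by the node's color, followed by its neighbors' colors in nondecreasing order, padded with zeros to $n$ entries of $\lceil\log(C+1)\rceil$ bits. The *sorted coloring* assigns each node the lexicographic rank of its encoding among the distinct encodings in $G$. A network that outputs this coloring with probability at least $1-p_f$ is reproducible.

## 3 Results for Arbitrary Naming Rules

### 3.1 The Reproducible and List-Reproducible Cases

A natural attempt at reproducibility is to draw the hash function from the input, for example from a checksum of the graph, and to use true randomness only to detect and repair collisions. Our first theorem rules out every cheap scheme of this kind.

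**Theorem 3.1.** *For all sufficiently large $n$ and all integers $m\in[n,n^2]$ and $D\in[5,n]$, there is a family $\mathcal G_{n,m,D}$ of graphs with between $4n$ and $13n$ nodes, $\Theta(m)$ edges, and diameter $D$, with the following property. If $C\ge13n$, $p_f\le1/6$, and $30L\log C\le m/n$, then every $L$-reproducible MPGNN on $\mathcal G_{n,m,D}$ over $[C]$ has*
$$d=\Omega\Big(D+\frac{n}{LB}\Big).$$

Appendix A contains the proof. We first run the network with seeds of our own choosing. If little information crosses a bridge, these runs act like fixed hash functions at a typical pair of nodes on opposite sides. We then plant two distinct WL-types on which those functions collide. A fresh run cannot notice the change, so it repeats the earlier colors and errs.

For $L=1$ and polynomial $C$, the theorem already applies to graphs with $O(n\log n)$ edges. On these graphs, the deterministic construction of [4] is optimal up to logarithmic factors even among reproducible networks. For $m=n^2$, the theorem allows $C$ as large as $2^{n/30}$.

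The case $m=n^2$ also shows that $dB=O(\log C)$ forces $L=\Omega(n/\log C)$. Theorem 3.6 of [4] says that such a network needs many seeds. Here it must produce many different *outputs on a single graph*.

### 3.2 Partial Agreement

One might settle for reproducing the colors of a small fraction of the nodes. This is no cheaper.

**Theorem 3.2.** *Let $n$ be sufficiently large, $13n\le C\le2^{n/2}$, and $m=n\lceil2\log C\rceil$. For every MPGNN that simulates a WL step on $\mathcal G_{n,m,5}$ over $[C]$ with failure probability $p_f$, there is a valid instance on which the expected fraction of nodes receiving the same color in two independent runs is*
$$O\Big(\sqrt{p_f}+\Big(\frac{dB}{n}\Big)^{1/4}+\frac{\log C}{n}\Big).$$

The proof, also in Appendix A, gives this bound on average over a distribution that does not depend on the network.

All our lower bounds use only locality and the capacity of one edge. They remain valid with ports, a root, unique identifiers, and independent random node features.

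## 4 Results for Explicit Naming Rules

The constructions in this section use the following assumptions.

**(U)** The graphs have at most $n$ nodes and diameter at most $D$, where $1\le D\le n$. Moreover, $n\le C\le2^n$, $p_f\ge n^{-c_0}$ for a constant $c_0$, and $B\ge\kappa\log C$ for a sufficiently large constant $\kappa=\kappa(c_0)$.

### 4.1 The Sorted Coloring

The deterministic construction in [4] gathers all WL-types at a root and sorts them. The next two theorems determine the cost of obtaining the same colors with bounded error.

**Theorem 4.1.** *Let $n$ be sufficiently large, $D\in[5,n]$, and $C\ge13n$. Every MPGNN that outputs the sorted coloring on $\mathcal G_{n,n^2,D}$ with failure probability at most $1/10$ has $d=\Omega(D+n\log n/B)$.*

**Theorem 4.2.** *Under (U), an anonymous MPGNN of depth $O(D\log^2n+n\log n/B)$ outputs the sorted coloring with probability at least $1-p_f$.*

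The proofs are in Appendices B and C. The lower bound embeds $n$ instances of Greater-Than. The construction uses random hashes as temporary names and sorts with only $O(n)$ string comparisons, each costing $O(\log n)$ bits. To pipeline these bits without a root, it keeps a set of provisional leaders and shrinks that set whenever they disagree.

The two bounds match when $D=O(n/(B\log n))$. Together with Theorem 3.1, they determine the depth of reproducible simulation up to logarithmic factors in the anonymous model.

### 4.2 A Cheaper Naming Rule

The logarithm in Theorem 4.1 is a cost of sorting, and most of it can be avoided.

**Theorem 4.3.** *Under (U), there is a reproducible rooted, port-aware MPGNN with output colors in $[n]$ and depth*
$$O\Big(\min\Big\{D+\frac{n\log n}{B},\ D\log^2n+\frac{n\log\log n}{B}\Big\}\Big).$$

Appendix D gives the proof. We sort about $\log n$ parts of the graph in parallel, and then match equal types across parts without determining their full order. For $D=O(n/(B\log^2n))$, the result beats every network for the sorted coloring and is within a factor $O(\log\log n)$ of Theorem 3.1.

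## 5 Discussion and Limitations

Randomness plays two roles in WL simulation. It compares long types cheaply, and it lets distant nodes agree on names without communicating. Reproducibility preserves the first benefit and removes the second, which explains the change from $m$ to $n$ in the deterministic bound.

Several gaps remain. For arbitrary naming rules, the communication term is determined up to a factor $\log\log n$ with a root and ports, and up to $\log n$ without them. We do not know whether the factor $\log^2n$ on the diameter is needed, or whether the dependence on $L$ is optimal. As in [4], the constructions assume unrestricted local functions. We have not tried to shorten their seeds.

## References

[1] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR 2019.

[2] C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. AAAI 2019.

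[3] A. Aamand et al. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. NeurIPS 2022.

[4] G. Cui, Y. Guo, Z. Wei, H.-H. Su. How hard is it for message-passing GNNs to simulate one step of the Weisfeiler-Lehman test? NeurIPS 2026. arXiv:2410.01308.

[5] E. Gat, S. Goldwasser. Probabilistic search algorithms with unique answers and their cryptographic applications. ECCC, 2011.

[6] Z. Chase, S. Moran, A. Yehudayoff. Stability and replicability in learning. FOCS 2023.

[7] D. Gavinsky. Unambiguous parity-query complexity. Random Structures & Algorithms, 2025.

[8] M. Göös, N. Harms, A. Riazanov, A. Sofronova, D. Sokolov, W. Yuan. Pseudodeterministic communication complexity. STOC 2026.

[9] T. Watson. Pseudodeterminism and MA ≠ NP^BPP in communication complexity. arXiv:2608.26425.

[10] M. Chen, S. Chakraborty, A. Pavan, N. V. Vinodchandran. Pseudodeterministic approximation of frequency moments requires linear space. arXiv:2612.17953.

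[11] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.

[12] R. Raz. A parallel repetition theorem. SIAM J. Comput., 1998.

[13] M. Braverman, O. Weinstein. A discrepancy lower bound for information complexity. RANDOM 2012. arXiv:1112.2000.

[14] M. Braverman, A. Rao. Information equals amortized communication. FOCS 2011.

[15] D. Topkis. Concurrent broadcast for information dissemination. IEEE Trans. Software Eng., 1985.

[16] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. SIAM J. Comput., 1994.

[17] B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. STOC 2010.

[18] W. Pugh. Skip lists: A probabilistic alternative to balanced trees. CACM, 1990.

[19] P. Ferragina, R. Grossi. The string B-tree. JACM, 1999.

[20] H. Shi, J. Schaeffer. Parallel sorting by regular sampling. J. Parallel Distrib. Comput., 1992.

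[21] T. Bingmann, P. Sanders, M. Schimek. Communication-efficient string sorting. arXiv:2001.08516.

## A Naming Protocols and Proofs of Theorems 3.1 and 3.2

### A.1 Naming Protocols

Let $U$ be a finite set. In a *naming protocol*, Alice holds $x\in U^n$, Bob holds $y\in U^n$, and they use public coins $\rho$ to exchange a $c$-bit transcript $t$. Alice outputs $a(x,\rho,t)\in[C]^n$ and Bob outputs $b(y,\rho,t)\in[C]^n$. We extend these functions arbitrarily to all arguments. The protocol has *error* $\varepsilon$ if, for all $x,y,i$,
$$\Pr_\rho[\,a_i=b_i\iff x_i=y_i\,]\ge1-\varepsilon .$$
For fixed coins, the inputs producing a given transcript form a rectangle.

We use the standard conditioning from [11, 12]. Independently for each $j\in[n]$, let $W_j$ consist of a uniformly chosen player and a uniform element of $U$. That player receives this element in coordinate $j$. The other player receives a copy with probability $1/2$, and an independent uniform element otherwise. Call the resulting input distribution $\nu$.

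The *context* is $\Gamma=(I,(W_j)_{j\ne I})$, where $I$ is uniform in $[n]$. Given $\Gamma$, let $\alpha_z$ be the law of Alice's input with coordinate $I$ set to $z$, and define $\beta_z$ likewise for Bob. Given $\Gamma$ and $(X_I,Y_I)=(z,z')$, the input has the product law $\alpha_z\otimes\beta_{z'}$. Below, lowercase $z,z',u,u'$ under an expectation are independent and uniform in $U$.

**Lemma A.1.** *Fix a deterministic protocol with at most $2^s$ transcripts. Given $\Gamma$, let $P_{z,z'}$ be its transcript law on $\alpha_z\otimes\beta_{z'}$, and let $\bar P=\mathbb E_{z,z'}P_{z,z'}$. Then*
$$\mathbb E_{\Gamma,z,z'}\,\Delta(P_{z,z'},\bar P)\le5\sqrt{s/n}.$$

*Proof.* Let $T$ be the transcript under $\nu$. Given $W=(W_j)_j$, the pairs $(X_j,Y_j)$ are independent. Hence the conditional mutual informations satisfy $\sum_i\mathrm I(T;X_iY_i\mid W)\le s$. By Pinsker's and Jensen's inequalities,
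$$\mathbb E\,\Delta\big(P_{X_I,Y_I},\mathrm{Law}(T\mid W)\big)\le\eta:=\sqrt{s\ln2/(2n)}.$$
Given $\Gamma$, write $Q_z$ for $\mathrm{Law}(T\mid W)$ when $W_I=(\text{Alice},z)$, and $Q'_{z'}$ when $W_I=(\text{Bob},z')$. For each player, the probability that $W_I$ selects that player and the other receives an independent element is $1/4$. Therefore
$$\mathbb E\,\Delta(P_{z,z'},Q_z)+\mathbb E\,\Delta(P_{z,z'},Q'_{z'})\le4\eta .$$
The triangle inequality along $P_{z,z'},\,Q'_{z'},\,P_{u,z'},\,Q_u,\,P_{u,u'}$ gives $\mathbb E\,\Delta(P_{z,z'},P_{u,u'})\le8\eta\le5\sqrt{s/n}$. Convexity completes the proof. ∎

The next lemma extends such a bound from independent values to every coupling at once.

**Lemma A.2.** *Let $P_{z,z'}(t)=f_t(z)g_t(z')$ be probability distributions, with $f_t,g_t\ge0$. Let $Q$ be any distribution and put $e=\mathbb E_{z,z'}\Delta(P_{z,z'},Q)$. If $Z$ and $Z'$ are each uniform in $U$, with arbitrary dependence, then $\mathbb E\,\Delta(P_{Z,Z'},Q)\le5e$.*

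*Proof.* Write bars for uniform averages, so that $\bar P(t)=\bar f_t\bar g_t$. Convexity gives $\Delta(\bar P,Q)\le e$, and hence $\mathbb E_{z,z'}\Delta(P_{z,z'},\bar P)\le2e$. For all $z,z'$,
$$
\begin{aligned}
\Delta(P_{z,z'},\bar P)&=\sum_t\big(\bar f_t\bar g_t-f_t(z)g_t(z')\big)_+\\
&\le\sum_t\big(\bar f_t-f_t(z)\big)_+\bar g_t+\sum_t\bar f_t\big(\bar g_t-g_t(z')\big)_+\\
&=\Delta(\mathbb E_uP_{z,u},\bar P)+\Delta(\mathbb E_uP_{u,z'},\bar P).
\end{aligned}
$$
Each of the last two terms depends on one variable and has mean at most $2e$. Adding $\Delta(\bar P,Q)$ gives the claim. ∎

In the *diagonal experiment*, we draw $\Gamma$, an independent uniform $Z\in U$, and $(X,Y)\sim\alpha_Z\otimes\beta_Z$. Fix a naming protocol with error $\varepsilon$. Let $H(\Gamma,\rho,t,z)$ be a most likely value of $a_I(X,\rho,t)$ when $X\sim\alpha_z$ is conditioned on Alice's side of the rectangle of $(\rho,t)$. If that event is null, choose any color.

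**Lemma A.3.** *In the diagonal experiment, $\Pr[a_I\ne H(\Gamma,\rho,T,Z)]\le\varepsilon$.*

*Proof.* Given $(\Gamma,\rho,T,Z)$, the outputs $a_I$ and $b_I$ are independent. Their conditional probability of being equal is therefore at most that of $a_I=H(\Gamma,\rho,T,Z)$. Since $X_I=Y_I$, the former probability has mean at least $1-\varepsilon$. ∎

### A.2 Planting a Collision

Run the protocol on one input with independent coins $\rho_1,\dots,\rho_K$, and then with $\rho_0$. Denote the transcript and outputs of run $j$ by $T_j,a^j,b^j$. Finally, Alice announces an index $J\in[K]$, computed from her input, the coins, and the transcripts. Put
$$H_j(z)=H(\Gamma,\rho_j,T_j,z),\qquad \delta=5\sqrt{\frac{(K+1)c+\log K}{n}}.$$

**Lemma A.4.** *In the diagonal experiment, $\pi:=\Pr[a^0_I=b^0_I=H_J(Z)]$ satisfies*
$$\pi\le5\delta+\sqrt{\varepsilon+C^K/|U|+10\delta}.$$

*Proof.* Let $\omega=(\Gamma,\rho_0,\dots,\rho_K)$, $\tau=(T_1,\dots,T_K)$, and $\sigma=(T_0,J)$. Given $\omega$, let $P_{z,z'}$ be the law of $(\tau,\sigma)$ on $\alpha_z\otimes\beta_{z'}$, with average $\bar P$. Lemma A.1 gives $\mathbb E\,\Delta(P_{z,z'},\bar P)\le\delta$.

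With the coins and $\tau$ hard-wired, the stage producing $\sigma$ is a deterministic protocol defined on all inputs. Let $\alpha_z^\tau$ be $\alpha_z$ conditioned on Alice's side of the rectangle of $\tau$. Let $\alpha_z^{\tau\sigma}$ be further conditioned on her side of the rectangle of $\sigma$. Whenever a conditioning event is null, leave the law unchanged. Define Bob's laws in the same way.

Let $F^\tau_{z,z'}$ be the law of $\sigma$ on $\alpha_z^\tau\otimes\beta_{z'}^\tau$. Both $P_{z,z'}$ and $F^\tau_{z,z'}$ have the product form required by Lemma A.2, and
$$P_{z,z'}(\tau,\sigma)=P_{z,z'}(\tau)\,F^\tau_{z,z'}(\sigma).\tag{1}$$

***Step One: An Ideal Diagonal Experiment.*** Draw $\omega$, then $(\tau,\sigma)\sim\bar P$, then an independent uniform $Z$, and finally $(X,Y)\sim\alpha_Z^{\tau\sigma}\otimes\beta_Z^{\tau\sigma}$. Evaluate all outputs on these inputs and transcripts. The real diagonal experiment differs only in drawing $(\tau,\sigma)$ from $P_{Z,Z}$. By Lemma A.2, the two experiments are within distance $5\delta$.

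For fixed $(\omega,\tau,\sigma)$, which determine the function $H_J$, define
$$\phi(z)=\Pr_{X\sim\alpha_z^{\tau\sigma}}[a_I^0=H_J(z)],\qquad\psi(z)=\Pr_{Y\sim\beta_z^{\tau\sigma}}[b_I^0=H_J(z)],$$
and put $\theta=\phi\psi$. In the ideal experiment,
$$\mathbb E\,\theta(Z)\ge\pi-5\delta.\tag{2}$$

***Step Two: The Planted Input.*** Draw $\omega$, and draw $\tau$ from its marginal under $\bar P$. Partition $U$ into at most $C^K$ classes according to $(H_1(z),\dots,H_K(z))$. Draw $Z$ uniformly from $U$, and $Z'$ uniformly from the class of $Z$. Then $Z'$ is uniform, and $\Pr[Z=Z']\le C^K/|U|$. Draw $(X,Y)\sim\alpha_Z^\tau\otimes\beta_{Z'}^\tau$ and run the second stage on this input.

The input is independent of $\rho_0$, and it has $X_I=Z$ and $Y_I=Z'$. The error guarantee for run $0$ therefore gives
$$\Pr[a_I^0=b_I^0]\le\varepsilon+C^K/|U|.\tag{3}$$

***Step Three: The Fresh Run Does Not Notice.*** Given $(\omega,\tau,Z,Z')$, Step Two amounts to drawing $\sigma\sim F^\tau_{Z,Z'}$ and then $(X,Y)\sim\alpha_Z^{\tau\sigma}\otimes\beta_{Z'}^{\tau\sigma}$. For fixed $\omega,z,z'$, identity (1) and the triangle inequality give
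$$\mathbb E_{\tau\sim\bar P}\,\Delta\big(F^\tau_{z,z'},\bar P(\cdot\mid\tau)\big)\le2\Delta(P_{z,z'},\bar P).$$
Apply Lemma A.2 separately for each $(\omega,\tau)$. It follows that drawing $\sigma$ from $\bar P(\cdot\mid\tau)$ instead changes the planted experiment by at most $10\delta$.

After this replacement, $(\omega,\tau,\sigma,Z)$ has the same law as in Step One. Given $(\omega,\tau,\sigma)$ and their common class, $Z$ and $Z'$ are independent and identically distributed, and $H_J(Z)=H_J(Z')$. Thus, in the modified experiment,
$$\Pr[a_I^0=b_I^0]\ge\mathbb E\,\phi(Z)\psi(Z')\ge\mathbb E\,\theta(Z)\theta(Z')\ge(\mathbb E\,\theta(Z))^2,$$
where the last step is Jensen's inequality. With (2) and (3), this yields $(\pi-5\delta)_+^2\le\varepsilon+C^K/|U|+10\delta$. ∎

### A.3 Proof of Theorem 3.1

**Construction.** We use a variant of the two-sided gadget in [4] whose degrees do not depend on the input. Let $\ell=\lceil m/n\rceil$ and $U=\{0,1\}^\ell$. For $x\in U^n$, the gadget has anchors $v_1,\dots,v_{2\ell}$, padding nodes $q_1,\dots,q_{2\ell}$, and item nodes $u_i,\bar u_i$ for $i\in[n]$.

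- Join $v_s$ to $q_1,\dots,q_s$.
- For each $j\in[\ell]$, join $u_i$ to $v_{2j-1+x_i(j)}$, and join $\bar u_i$ to $v_{2j-x_i(j)}$.

The graph $G_{x,y}$ consists of the gadgets for $x$ and $y$, with their copies of $q_1$ joined by a path of length $D-4$. Let $\mathcal G_{n,m,D}$ be the family of these graphs. Fix any identifiers and the root independently of $(x,y)$, and number the ports on each side using only that side's input.

**Analysis of Graph Parameters.** There are $4n+8\ell+D-5\le13n$ nodes and $4n\ell+2\ell(2\ell+1)+D-4=\Theta(m)$ edges. Every gadget node is within distance two of its $q_1$, and items are at distance exactly two. The diameter is therefore $D$.

**Analysis of WL Colors.** Color each node by its degree. This is a valid instance, since degrees give the first WL partition. Items have degree $\ell$, anchor $v_s$ has degree $n+s$, and no degree depends on $(x,y)$. Consequently, the two copies of $u_i$ have the same WL-type exactly when $x_i=y_i$. The same holds for $\bar u_i$.

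Alice and Bob can simulate the network across one edge of the path and output the colors of their nodes $u_i$. This is a naming protocol with error $p_f$ and $c=2dB$. If $d<D-2$, no item is within distance $d$ of the opposite gadget, so we may take $c=0$.

**Lower Bound.** Set $K=20L$. Let $J$ be the first $j\in[K]$ with $a^j=a^0$, or $1$ if there is none. In the diagonal experiment, condition on $(\Gamma,Z,X,Y)$, which makes the runs independent and identically distributed. For $v\in[C]^n$, define for a single run
$$p_v=\Pr[a=v],\qquad r_v=\Pr[a=v\text{ and }a_I\ne H(\Gamma,\rho,T,Z)].$$
The event $a_I^0=b_I^0=H_J(Z)$ can fail in only three ways.

1. The coloring of run $0$ is outside the list. This has probability at most $1/6$.
2. It is in the list, but no $j$ has $a^j=a^0$. This has probability at most a sum of $L$ terms $p_v(1-p_v)^K$, hence at most $L/K=1/20$.
3. A match exists, but $a_I^J\ne H_J(Z)$. This has probability $\sum_vp_v\sum_{j=1}^K(1-p_v)^{j-1}r_v\le\sum_vr_v$, whose mean is at most $1/6$ by Lemma A.3.

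Thus $\pi>0.6$. Also, $\ell\ge30L\log C$ gives $C^K/|U|\le1/100$. If $\delta\le1/200$, Lemma A.4 would give
$$\pi\le0.025+\sqrt{1/6+0.01+0.05}<0.51.$$
Hence $\delta>1/200$, which means $(K+1)c+\log K>n/10^6$. Since $K\le n$, we obtain $c=\Omega(n/L)$. This gives $dB=\Omega(n/L)$. It also excludes $c=0$, so $d\ge D-2$. ∎

### A.4 Proof of Theorem 3.2

Use the same naming protocol with $K=J=1$, so that $\delta=10\sqrt{dB/n}$. In the diagonal experiment, correctness of run $0$ and Lemma A.3 for run $1$ give
$$\Pr[a_I^0=a_I^1]\le\pi+2p_f.$$
This event depends only on $(\omega,\tau,\sigma,X)$. In the diagonal experiment, the law of that tuple is within $5\delta$ of its law in Step One of Lemma A.4. If $Y_I$ is instead independent of $X_I$, it is within $\delta$ of the same law, by Lemma A.1. Since $\nu$ is a mixture of these two cases,
$$\Pr_\nu[a_I^0=a_I^1]\le\pi+2p_f+6\delta=O\big(\sqrt{p_f}+(dB/n)^{1/4}\big).$$
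Here we used Lemma A.4 and $C/|U|\le1/C\le1/n$, and assumed $dB\le n$, since otherwise the theorem is trivial.

The same argument applies to the nodes $\bar u_i$ and, by symmetry, to Bob's items. The remaining $8\ell$ nodes form an $O(\log C/n)$ fraction of the graph. The bound therefore holds on average over $\nu$, and so on some instance. ∎

## B Greater-Than and Proof of Theorem 4.1

We use two known results. There is a distribution $\mu$ on pairs of $k$-bit integers under which Greater-Than, with error $1/10$, has internal information complexity $\Omega(\log k)$ [13, Corollary 2]. Solving $n$ independent $\mu$-instances, each with error at most $1/10$, requires communication $\Omega(n)$ times this complexity [14].

Take $\ell=n$ and $k=n-\lceil\log n\rceil$ in the construction of Appendix A.3. Let $x_i$ be the $\lceil\log n\rceil$-bit expansion of $i-1$, followed by Alice's $i$-th integer. Define $y_i$ likewise. The order of the WL-types of the nodes $u_i$ on both sides is the lexicographic order of these strings. In the sorted coloring, therefore, $a_1<\dots<a_n$, and comparing $a_i$ with $b_i$ solves instance $i$.

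After simulating the network, Alice sends the set $\{a_1,\dots,a_n\}$ as a $13n$-bit mask. If the network succeeded, Bob recovers each $a_i$ and returns all $n$ answers. Hence $c+14n=\Omega(n\log n)$. As in Appendix A.3, this implies both $dB=\Omega(n\log n)$ and $d\ge D-2$. ∎

## C Three Communication Primitives and Proof of Theorem 4.2

Assume (U). "With high probability" means with failure probability at most $n^{-c_1}$, for a constant $c_1$ that we can make as large as needed. All random functions and coins are part of the seed. A network that exceeds its stated depth stops and outputs arbitrarily.

### C.1 Three Primitives

The first primitive is pipelined flooding [15], which needs no identifiers.

**Lemma C.1.** *If the nodes hold at most $M$ distinct words of $O(\log n)$ bits, an anonymous MPGNN delivers their set to every node in $O(D+M\log n/B)$ layers.*

*Proof.* A message holds $g=\Omega(B/\log n)$ words. In each layer, every node sends the $g$ smallest words it knows and has not yet sent, or all of them if there are fewer.

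Fix a word $\xi$ and a node $v$ at distance $s$ from its holders. We claim that if $v$ has not sent $\xi$ by layer $r$, then it has sent at least $g(r-s)$ words. Use induction on $r$, the case $r=0$ being trivial. If $v$ sends $g$ words in layer $r$, the claim follows from the case $r-1$. Otherwise $v$ has sent everything it knew before this layer. Then $s\ge1$, and its neighbor at distance $s-1$ had not sent $\xi$ by layer $r-1$. That neighbor had sent at least $g(r-s)$ words, all of which $v$ has now sent.

There are fewer than $M$ other words, so $D+\lceil M/g\rceil$ layers suffice. ∎

In a *blackboard round*, each node holds a bit vector of a commonly known length, and all nodes learn the bitwise OR. Assigning positions to writers lets them publish bits. Many nodes may act as the same writer.

**Lemma C.2.** *Consider $r$ adaptive blackboard rounds, each of length at most $M$ and with total length $S$, where $r,M\le\mathrm{poly}(n)$. An anonymous MPGNN performs them with high probability in*
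$$O\big((r+\log n)D+(S+M\log n)/B\big)$$
*layers. With a root, $O(rD+S/B)$ layers suffice.*

*Proof.* Maintain a nonempty set of leaders across all rounds. Initially it consists of all nodes, or of the root if there is one. An attempt at a round proceeds as follows.

1. In $D$ layers, each node finds its distance $h$ to the nearest leader.
2. Vectors are cut into numbered chunks of $\Theta(B)$ bits. A node sends its current $j$-th chunk in layer $D-h+j$ of this step, and ORs every chunk it hears into its vector. Every $1$ thus reaches at least one leader.
3. Leaders hash their vectors to $O(\log n)$ bits with a fresh random function. The minimum and maximum hashes are flooded in $D$ layers.
4. If these agree, the leaders' vector is pipelined outward, with distance $h$ sending chunk $j$ in layer $h+j$. Otherwise only the leaders with minimum hash remain, and the attempt is repeated.

With high probability no distinct vectors collide. If all leaders hold the same vector, that vector is the true OR. A failed attempt splits the leaders into at least two classes and retains a uniformly random class. At most one class contains more than half of them, so their number halves with probability at least $1/2$.

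A single leader never fails. Hence, with high probability, there are $O(\log n)$ failures over the entire sequence, each costing $O(D+M/B)$ layers. All nodes see the same outcomes and remain synchronized. ∎

**Lemma C.3** ([16]; see [17] for this formulation). *Two parties with $N$-bit strings can find their first differing position, if one exists, with error $\eta$, using public coins and $O(\log(N/\eta))$ bits.*

Exchanging the bits at the reported position then decides both equality and order. We call this a *comparison*. For $N\le\mathrm{poly}(n)$, a commonly known batch of $k\le\mathrm{poly}(n)$ comparisons takes $O(\log n)$ blackboard rounds of length $k$. With high probability, every node learns all their results.

### C.2 Sorting

The next construction combines the random levels of skip lists [18] with blind search in a compacted trie [19].

**Lemma C.4.** *Suppose some nodes hold strings of a common length $N\le\mathrm{poly}(n)$, with at most $M$ distinct strings, where $\sqrt n\le M\le n$. Suppose a shared function $\varphi$ gives these strings distinct $O(\log n)$-bit names. With high probability, an anonymous MPGNN of depth $O(D\log^2n+M\log n/B)$ gives every node the list of names in lexicographic order of the strings.*

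*Proof.* Distribute the names by Lemma C.1. All holders of one string act as one writer. Let $S_0$ be the set of strings. Obtain $S_{j+1}$ by dropping each member of $S_j$ with probability $1/2$, using fresh shared coins indexed by names. With high probability the sets are empty after $O(\log n)$ levels.

Given the order of $S_{j+1}$, we sort $S_j$ in three steps. If $S_{j+1}$ is empty, there is a single gap and only the third step is needed.

1. Compare consecutive members of $S_{j+1}$. Their first differing positions reveal its compacted binary trie, whose internal nodes are labeled by branching positions.
2. Each $u\in S_j\setminus S_{j+1}$ descends this trie according to its own bits at the labeled positions. It publishes the name of the leaf $v$ it reaches and is compared with $v$. This identifies the gap of $S_{j+1}$ containing $u$.
3. Compare all pairs of new strings in the same gap.

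To justify the second step, let $k$ be the first position where $u$ and $v$ differ. They agree at every label on the path to $v$, so $k$ is not such a label. Take the first node on this path with label greater than $k$, or the leaf $v$ if there is none. Its leaves are exactly the strings of $S_{j+1}$ that agree with $u$ before position $k$, and they all differ from $u$ at $k$. Thus $u$ lies immediately before or after this interval of leaves, according to its $k$-th bit.

It remains to count comparisons. List the sampling coins level by level, in lexicographic order within each level, and extend them to an infinite sequence of fair coins. Each string is dropped once. By a Chernoff bound, $\sum_j|S_j|\le3M$ with high probability, which bounds the first two steps.

The new strings in one gap correspond to consecutive drops. Let $G_i$ be the number of drops between the $(i-1)$-th and $i$-th retention in the infinite sequence. The third step uses at most $\sum_{i\le3M+1}G_i^2$ comparisons over all levels. The $G_i$ are independent geometric variables, and with high probability these $3M+1$ values are all $O(\log n)$. By Hoeffding's inequality for the truncated squares, the sum is $O(M)$, except with additional probability $\exp(-\Omega(M/\log^4n))$.

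We therefore use $O(\log^2n)$ blackboard rounds, each of length $O(M)$ and with total length $O(M\log n)$. Lemma C.2 gives the depth bound. ∎

### C.3 Proof of Theorem 4.2

In one layer, each node forms the encoding of its WL-type, which has length $O(n\log C)=O(n^2)$. A shared random function $\varphi$ with $O(\log n)$-bit values is injective on these encodings with high probability. Apply Lemma C.4 with $M=n$. Each node outputs the position of its own name in the resulting list. ∎

## D Proof of Theorem 4.3

Build a breadth-first tree deterministically in $O(D)$ layers [4, Lemma B.6]. Passing subtree sizes upward and offsets downward gives preorder numbers in another $O(D)$ layers. Let $\varphi$ be a shared uniformly random function from WL-types to $\mathbb F_q$, where the prime $q>n$ is a sufficiently large polynomial in $n$. With high probability, $\varphi$ is injective on the types that occur.

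**The First Bound.** Publish the names of all nodes' types in preorder, in one blackboard round. Each node outputs the first preorder number carrying its name. By Lemma C.2, this takes depth $O(D+n\log n/B)$. The result is the same for every injective $\varphi$.

**The Second Bound.** Put $\lambda=\lceil\log n\rceil$. We use regular sampling [20], followed by duplicate detection with short hashes, as in distributed string sorting [21].

***Step One: Sorting Blocks.*** Divide the nodes into at most $\lambda$ preorder intervals, called blocks, of size at most $\lceil n/\lambda\rceil$. For each block, take the segment of the Euler tour between the first visits to its first and last nodes. This segment spans a subtree of diameter at most $2D$ that contains the block.

Each tree edge belongs to at most two of these subtrees, and its endpoints can identify them from the preorder interval below the edge. We can therefore run Lemma C.4 on all the subtrees simultaneously, with only each block's own nodes contributing strings. The depth is $O(D\lambda^2+n/B)$.

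An *entry* is a pair consisting of a block and the rank of a distinct type in that block. There are at most $n$ entries, and they do not depend on the seed. The first node of each block knows the names of its entries and publishes their number. From now on we use the global blackboard.

***Step Two: Forming Buckets.*** Call an entry a *pivot* if its rank is a multiple of $\lambda^3$. Locate each pivot in every block's sorted list by binary search, running all searches in parallel. There are at most $n/\lambda^2$ searches, each making $O(\lambda)$ comparisons. They use $O(\lambda^2)$ rounds and $O(n)$ bits.

The *bucket* of an entry is the number of pivots with strictly smaller type. All nodes now know the bucket of every entry, and equal types share a bucket. There are at most $n/\lambda^3+1$ buckets. Each contains at most $\lambda^3$ entries from any block, and hence at most $\lambda^4$ entries.

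***Step Three: Matching Types.*** Let $h$ be a fresh random function from types to $[\lambda^{10}]$. Publish $h$ for every entry, using $O(n\log\lambda)$ bits. Call a bucket *bad* if it contains distinct types with equal values of $h$.

Each bucket is bad with probability at most $\lambda^{-2}$. These events are independent, since different buckets contain disjoint sets of types. The squared bucket sizes sum to at most $n\lambda^4$. By Hoeffding's inequality, bad buckets contain at most $n/\lambda$ entries, except with probability $\exp(-\Omega(n/\lambda^6))$.

***Step Four: Repairing Bad Buckets.*** Order entries by block and then by rank. For an entry $e$, let $e^*$ be the first entry with the same bucket and the same value of $h$. For each bucket, consider the checksum
$$\sum_{e\text{ in the bucket}}\big(\varphi(e)-\varphi(e^*)\big)\in\mathbb F_q,$$
where $\varphi(e)$ is the name of the type of $e$. Its coefficients are commonly known, so each block can publish its share. All checksums together cost $O(\lambda^2(n/\lambda^3+1))=O(n)$ bits.

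A bucket that is not bad has checksum zero. In a bad bucket, some entry $e$ has a type different from that of $e^*$. No starred entry has this type, so its name has a coefficient between $1$ and $\lambda$. The coefficients are determined by the instance and $h$. Hence the checksum vanishes with probability $1/q$ over $\varphi$.

With high probability, then, all bad buckets are identified. Publish the full names of their entries, using $O(n)$ further bits.

***Output.*** All nodes now know which entries have equal types. Each node outputs the position of the first entry with its own type. This is a correct coloring in $[n]$, determined by the instance, the root, and the ports. Steps Two to Four use $O(\lambda^2)$ blackboard rounds and $O(n\log\lambda)$ bits. By Lemma C.2, the total depth is $O(D\log^2n+n\log\log n/B)$. ∎
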